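# Bidirectional Representation by Cancellation and Reversal

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a one-equation proof of the bidirectional representation theorem of Adigun and Kosko. The theorem says that a single set of weights and $2^n$ hidden threshold neurons can compute any permutation of the bipolar $n$-cube in one direction and its inverse in the other. The earlier proof introduces a second type of neuron and then computes the two passes in turn. We keep its weights and remove both steps. One type of neuron suffices because the vertices of the cube sum to zero. One pass suffices because reversing the network for a permutation gives the network for its inverse. Two further results limit how much simpler the network itself can be.**

***Index Terms*—Bidirectional associative memory, exact representation, permutation functions, threshold networks.**

## I. Cancellation and Reversal

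We simplify the proof that a three-layer threshold network can exactly represent both a permutation $f$ of the cube $C=\{-1,1\}^n$ and its inverse. Adigun and Kosko proved this result in [1, Th. 1] and in the conference paper [2]. Their networks extend bidirectional associative memories [3], which send signals both ways over the same weights. We know of no simpler published proof than theirs.

Their proof stores each pair $(\mathbf z,f(\mathbf z))$ in one hidden neuron. It must then stop the other $2^n-1$ neurons from corrupting the output. It does so by replacing the model's bipolar hidden neurons with binary neurons that emit zero when off. The authors call this the key step. They then compute the forward pass in [1, (10)–(19)] and the backward pass in [1, (20)–(26)].

Two observations shorten the argument.

The first is *cancellation*. The neurons that are off do not corrupt the output. Each emits $-1$, and their output weights sum to $-f(\mathbf x)$ on input $\mathbf x$. So together they supply a second copy of the correct answer. There is no need to silence them.

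The second is *reversal*. The network for $f$ read from right to left is the network for $f^{-1}$. So a forward calculation that holds for every permutation already covers the backward pass.

Section II gives the complete proof. It uses no lemma and no cited result. Section III gives two limits on further simplification, and the proof does not depend on them. Section IV works an example.

The gain lies in the argument and not in a new construction. The weights are those of [1], and the same hidden neuron turns on. The earlier proof is itself elementary, so the gain is modest. The use of one hidden neuron per pattern goes back at least to Rosenblatt [4]. It also appears as the unary or "grandmother cell" memory of Baum *et al.* [5]. A related three-layer bidirectional memory appears in [6]. Inner products count mismatched bits in the same way in the Hamming net [7]. It is also standard that a change of bias converts binary neurons to bipolar ones. Cancellation says that the visible layers need no such bias here.

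## II. Exact Representation from One Equation

We first fix the network model of [1, Sec. II]. Every neuron has the bipolar threshold activation

$$
s(t)=\begin{cases}1&\text{if } t>0\\-1&\text{if } t\le 0.\end{cases}\tag{1}
$$

It acts on vectors one coordinate at a time and leaves bipolar vectors unchanged.

Write the $j$th hidden neuron as a triple $(\mathbf w_j,\mathbf u_j,b_j)$. The vector $\mathbf w_j\in\mathbb R^n$ holds its weights to the input layer. The vector $\mathbf u_j\in\mathbb R^n$ holds its weights to the output layer. The scalar $b_j$ is its bias. The input and output layers are the *visible* layers and have bias vectors $\mathbf b^x$ and $\mathbf b^y$. The forward and backward passes are

$$
F(\mathbf x)=s\Big(\sum_j s(\mathbf w_j^{\mathrm T}\mathbf x+b_j)\,\mathbf u_j+\mathbf b^y\Big)\tag{2}
$$

$$
B(\mathbf y)=s\Big(\sum_j s(\mathbf u_j^{\mathrm T}\mathbf y+b_j)\,\mathbf w_j+\mathbf b^x\Big).\tag{3}
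$$

These are the maps $N$ and $N^{-1}$ of [1].

*Theorem 1 (Bidirectional Representation [1]):* Let $f$ be any permutation of $C=\{-1,1\}^n$. Then some three-layer network with $2^n$ hidden threshold neurons has $F=f$ and $B=f^{-1}$ on all of $C$.

*Proof:* Take one hidden neuron $(\mathbf z,f(\mathbf z),1-n)$ for each $\mathbf z\in C$, and take zero visible biases. An input $\mathbf x$ that differs from $\mathbf z$ in $d$ places sends this neuron the signal $\mathbf z^{\mathrm T}\mathbf x+1-n=1-2d$. This is positive exactly when $\mathbf z=\mathbf x$. The vectors $f(\mathbf z)$ sum to zero because they run through $C=-C$. So

$$
F(\mathbf x)=s\Big(f(\mathbf x)-\sum_{\mathbf z\ne\mathbf x}f(\mathbf z)\Big)=s\big(2f(\mathbf x)\big)=f(\mathbf x).\tag{4}
$$

Swapping the two weight vectors of each neuron exchanges (2) and (3). It yields the neurons $(\mathbf y,f^{-1}(\mathbf y),1-n)$ for $\mathbf y\in C$, which form the network for $f^{-1}$. So (4) applied to $f^{-1}$ gives $B=f^{-1}$. ■

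The proof gives the theorem at full strength. Both passes share the same $2^n$ hidden neurons, the same weights $\pm1$, and the same hidden bias. Every neuron also keeps the activation (1) that the model prescribes.

The choice of conventions does not matter. No neuron receives the signal zero, so the value of $s(0)$ plays no role. Binary hidden neurons would just delete the sum in (4) and leave $s(f(\mathbf x))=f(\mathbf x)$. Permutations of $\{0,1\}^n$ follow as in [1] because $s$ identifies that cube with $C$.

## III. Limits on Further Simplification

The network still has two features of a lookup table. Each input singles out one hidden neuron, and the hidden layer is exponentially large. We show that a natural class of constructions cannot avoid the first feature. We then show that no construction can avoid the second.

### A. Each Input Singles Out One Neuron

The permutation enters the above network only by deciding which hidden neuron gets which output weights. Call any such construction a *rewiring scheme*. It fixes the visible biases and fixes $\mathbf w_{\mathbf z},\mathbf v_{\mathbf z}\in\mathbb R^n$ and $b_{\mathbf z}\in\mathbb R$ for each $\mathbf z\in C$. None of these depends on $f$. Its network for $f$ has the hidden neurons $(\mathbf w_{\mathbf z},\mathbf v_{f(\mathbf z)},b_{\mathbf z})$.

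*Theorem 2 (Rewiring Forces the Hidden Code):* Suppose that a rewiring scheme gives $F=f$ for every permutation $f$ of $C$. Then each input $\mathbf x$ puts hidden neuron $\mathbf x$ in one state and all other hidden neurons in the opposite state.

*Proof:* The hidden states on the forward pass do not depend on $f$. Suppose that input $\mathbf x$ puts neurons $\mathbf x$ and $\mathbf z\ne\mathbf x$ in the same state. Then exchanging their output weights does not change the sum in (2). So the network for the identity and the network for the transposition of $\mathbf x$ and $\mathbf z$ agree at $\mathbf x$. But the first must output $\mathbf x$ and the second must output $\mathbf z$. ■

### B. The Hidden Layer Must Grow Exponentially

Adigun and Kosko ask whether a much smaller hidden layer can represent every invertible map [1, Sec. V]. The saving is at most a factor of order $n$. The proof is a standard counting argument of the kind used in [8] and [9].

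We use the Schläfli–Cover bound [10]. Fix $M$ points $\mathbf p_1,\dots,\mathbf p_M\in\mathbb R^d$. Then the pattern $\big(s(\mathbf w^{\mathrm T}\mathbf p_m+b)\big)_{m=1}^M$ takes at most

$$
2\sum_{i=0}^{d}\binom{M-1}{i}\tag{5}
$$

values as $\mathbf w$ and $b$ vary. The sum counts the subsets of $\{1,\dots,M-1\}$ with at most $d$ elements. Each such subset is the set of nonzero entries of some word in $\{0,\dots,M-1\}^d$. So (5) is at most $M^{d+1}$ if $M\ge2$.

*Theorem 3 (Exponential Lower Bound):* Suppose that every permutation of $C$ is the forward pass of some network with at most $J$ hidden neurons. Then

$$
J\ge\frac{2^{n-1}-n}{2n+1}.\tag{6}
$$

*Proof:* Put $M=2^n$. Add neurons with zero weights so that each network has exactly $J$ hidden neurons. Each hidden neuron computes one of at most $M^{n+1}$ functions on $C$. Fixing these $J$ functions fixes $M$ hidden state vectors in $\mathbb R^J$. Each of the $n$ output neurons then computes one of at most $M^{J+1}$ functions. So there are at most $M^{J(n+1)+n(J+1)}$ forward maps.

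There are $M!\ge M^{M/2}$ permutations because $(M!)^2=\prod_{k=1}^M k(M+1-k)\ge M^M$. Comparing exponents gives $(2n+1)J+n\ge M/2$. This is (6). ■

## IV. Worked Example

Table I applies the proof of Theorem 1 to the 3-bit permutation in [1, Table I]. Each row describes one hidden neuron with bias $-2$. The last two columns give its signal for the input $\mathbf x=(-1,1,-1)$ and for the matching output $\mathbf y=(-1,-1,-1)$.

**TABLE I. Hidden Signals for One Stored Pair**

| $\mathbf z$ | $f(\mathbf z)$ | Forward: $\mathbf z^{\mathrm T}\mathbf x-2$ | Backward: $f(\mathbf z)^{\mathrm T}\mathbf y-2$ |
|:-:|:-:|:-:|:-:|
| $[+++]$ | $[--+]$ | $-3$ | $-1$ |
| $[++-]$ | $[-++]$ | $-1$ | $-3$ |
| $[+-+]$ | $[+++]$ | $-5$ | $-5$ |
| $[+--]$ | $[+-+]$ | $-3$ | $-3$ |
| $[-++]$ | $[-+-]$ | $-1$ | $-1$ |
| $[-+-]$ | $[---]$ | $\mathbf 1$ | $\mathbf 1$ |
| $[--+]$ | $[+--]$ | $-3$ | $-1$ |
| $[---]$ | $[++-]$ | $-1$ | $-3$ |

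Only the sixth neuron turns on. It sends $(-1,-1,-1)$ to the output layer. The other seven output weight vectors sum to $(1,1,1)$ and enter with the factor $-1$. So the output layer receives $(-2,-2,-2)=2\mathbf y$. The backward pass likewise delivers $(-2,2,-2)=2\mathbf x$ to the input layer.

## V. Conclusion

The bidirectional representation theorem follows from the single equation (4). Cancellation removes the need for a second type of neuron. Reversal removes the need for a second calculation.

The number of hidden neurons that the hardest permutation needs lies between roughly $2^n/(4n)$ and $2^n$. We leave open its exact order of growth. We also leave open whether representing both directions costs more hidden neurons in the worst case than representing one.

## References

[1] O. Adigun and B. Kosko, "Bidirectional backpropagation," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 50, no. 5, pp. 1982–1994, May 2020.

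[2] O. Adigun and B. Kosko, "Bidirectional representation and backpropagation learning," in *Proc. Int. Conf. Adv. Big Data Anal.*, 2016, pp. 3–9.

[3] B. Kosko, "Bidirectional associative memories," *IEEE Trans. Syst., Man, Cybern.*, vol. 18, no. 1, pp. 49–60, 1988.

[4] F. Rosenblatt, *Principles of Neurodynamics*. Washington, DC, USA: Spartan Books, 1962.

[5] E. B. Baum, J. Moody, and F. Wilczek, "Internal representations for associative memory," *Biol. Cybern.*, vol. 59, pp. 217–228, 1988.

[6] "Two optimal encodings for three-layer BAMs," in *Proc. SPIE*, vol. 3722, 1999, doi: 10.1117/12.342915.

[7] R. P. Lippmann, "An introduction to computing with neural nets," *IEEE ASSP Mag.*, vol. 4, no. 2, pp. 4–22, 1987.

[8] P. Baldi and R. Vershynin, "The capacity of feedforward neural networks," 2019, arXiv:1901.00434.

[9] T. Akutsu and A. A. Melkman, "On the size and width of the decoder of a Boolean threshold autoencoder," 2021, arXiv:2112.10933.

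[10] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, no. 3, pp. 326–334, 1965.
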